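# Noisy Entanglement Can Make Permutation Exponentially More Valuable in Classical Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender and a receiver share one copy of a bipartite state for each use of a quantum channel. We ask whether local operations and global permutations can be replaced by arbitrary joint operations on fixed blocks of $k$ copies. For pure states, block encoding always attains half of the capacity with permutations, and this fraction is optimal for every $k$. For $k=1$ and Schmidt rank at most $d$, the largest loss is $\log\log d+O(1)$ bits, which answers a question of Wang and Hayashi. For mixed states in which the receiver's share has dimension $d$, the largest ratio of the two capacities is $\Theta(1+\log d/\log(2k))$, and for fixed $k$ the largest loss is $\Theta(\log d)$ bits. Moreover, for every $k$ there are mixed states and measurement channels for which block encoding has arbitrarily small capacity, while permutations alone achieve an arbitrarily large rate.

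## I. Introduction

The rate at which a quantum channel carries classical messages depends on what the two parties share beforehand. With nothing shared, it is the regularized Holevo information [1], [2]. With unlimited entanglement, it is the mutual information of the channel [3].

Between these extremes, it also matters how the sender processes her entanglement. Shor [4] permuted the shared pairs at random to achieve his trade-off curve. Zhu, Zhuang and Shor [5] showed that joint processing across channel uses can raise the rate. Wang and Hayashi [6] fixed one copy of a state $\rho$ per channel use and isolated the role of permutations. Local operations achieve a capacity $\chi_\rho$, and for pure states, adding global permutations raises it to a single-letter quantity $\mathrm I_\rho$. They asked how large the difference can be for pure states. Recently, Wang [7] extended the formula to mixed states and found mixed states with an unbounded difference.

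A permutation is a simple operation, but its range grows with the length of the code. The opposite kind of encoder is arbitrarily complicated, but acts on only $k$ pairs at a time. In this work we ask whether the second kind can replace the first. The answer depends on whether the shared state is pure. Write $\chi^{(k)}_\rho$ for the capacity with blocks of size $k$. Maximizing over all channels, and over states whose receiver's share has dimension at most $d$, we obtain the following.

| Shared state | Largest ratio $\mathrm I_\rho/\chi^{(k)}_\rho$ | Largest difference $\mathrm I_\rho-\chi^{(k)}_\rho$ |
|---|---|---|
| Pure | at most $2$, tending to $2$ as $d\to\infty$ for fixed $k$ | $\log\log d+O(1)$ for $k=1$ |
| Arbitrary | $\Theta(1+\log d/\log(2k))$ | $\Theta(\log d)$ for fixed $k$ |

Thus one pair at a time secures half of the capacity for every pure state. To secure any fixed fraction for all mixed states, blocks of $d^{\Omega(1)}$ pairs are necessary.

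*Notation.* Systems are finite dimensional and $\log$ is binary. We write $\mathrm H$, $\mathrm I$ and $\mathrm D$ for entropy, mutual information and relative entropy. The maximally mixed state is $\pi$, and $\Phi_d$ is the standard maximally entangled state of rank $d$. A *test* is an operator $0\le P\le\mathbb 1$. Constants denoted by $C$, or implicit in $O(\cdot)$, are universal unless they carry the subscript $k$.

*Outline.* Section II recalls the information quantities, and Section III defines block encoding. Section IV states and proves the main theorems. Section V gives the extremal examples for pure states, and Section VI lists open problems. Three proofs are deferred to the appendices.

## II. Information of a quantum channel

Alice holds $S$ and Bob holds $R$ of a state $\rho_{SR}$. They are connected by a channel $\mathcal N_{A\to B}$ with Holevo information $\chi(\mathcal N)$. An encoding $\mathcal E_{S\to A}$ produces the state $\omega^{\mathcal E}_{BR}=\mathcal N\circ\mathcal E(\rho)$.

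**Definition 1** ([6]). Maximizing over states $\sum_xp_x|x\rangle\langle x|_X\otimes\omega^{\mathcal E_x}_{BR}$, set
$$\chi_\rho(\mathcal N)=\max\mathrm I(X{:}BR),\qquad \mathrm I_\rho(\mathcal N)=\max\mathrm I(XR{:}B).$$

We use the min-max formulas [6, Proposition 3]
$$\chi_\rho(\mathcal N)=\min_{\sigma_{BR}}\max_{\mathcal E}\mathrm D(\omega^{\mathcal E}\|\sigma_{BR}),\qquad \mathrm I_\rho(\mathcal N)=\min_{\sigma_B}\max_{\mathcal E}\mathrm D(\omega^{\mathcal E}\|\sigma_B\otimes\rho_R).\tag{1}$$
The chain rule and the discord bound [6, Proposition 10] give, respectively,
$$\mathrm I_\rho(\mathcal N)\le\chi(\mathcal N)+\max_{\mathcal E}\mathrm I(B{:}R)_{\omega^{\mathcal E}},\qquad \mathrm I_\rho(\mathcal N)\le\chi(\mathcal N)+\log\dim R.\tag{2}$$

We also need Frenkel's integral formula [8], [9]. For states $\omega,\sigma$, put $T_u(\omega\|\sigma)=\operatorname{Tr}(\omega-u\sigma)_+$ if $u\ge1$, and $T_u(\omega\|\sigma)=\operatorname{Tr}(u\sigma-\omega)_+$ if $0<u<1$. Then
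$$\mathrm D(\omega\|\sigma)=\log e\int_0^\infty T_u(\omega\|\sigma)\,\frac{du}{u}.\tag{3}$$
The quantity $T_u$ obeys data processing and is nonincreasing in $u$ on $[1,\infty)$.

## III. Classical communication using block operations

In each strategy below, one copy of $\rho$ is available per channel use and Bob measures all of his systems jointly. Capacities refer to vanishing error. The following are known.

- With local operations, the capacity is $\chi_\rho(\mathcal N)$ [6, Proposition 15].
- With local operations and global permutations, it is $\mathrm I_\rho(\mathcal N)$. See [6, Theorem 18] for pure states and [7, Theorem 1] in general.
- With permutations alone, when $S=A$, it is $\mathrm I(B{:}R)_{\omega^{\mathrm{id}}}$ [7, Theorem 2].

*Block operations.* Divide the copies and the channel uses in advance into groups of $k$. On each group, Alice applies an arbitrary message-dependent channel $S^k\to A^k$. By the first statement above, the capacity is
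$$\chi^{(k)}_\rho(\mathcal N):=\tfrac1k\chi_{\rho^{\otimes k}}(\mathcal N^{\otimes k})\ \ge\ \chi_\rho(\mathcal N)\ \ge\ \chi(\mathcal N).$$

**Definition 2.** Let $r_k(d)$ be the supremum of $\mathrm I_\rho/\chi_\rho^{(k)}$, and $g_k(d)$ the supremum of $\mathrm I_\rho-\chi_\rho^{(k)}$, over all channels and all states with $\dim R\le d$. Pairs with zero denominator are omitted from the ratio. The superscript "pure" restricts the suprema to pure states.

Alice can still permute within a block. The next lemma estimates the resulting rate, in the spirit of position-based coding [10].

**Lemma 3.** Let $\omega=\omega^{\mathcal E}$, $\beta=\omega_B\otimes\rho_R$ and $J_m=\mathrm D\big(\omega\,\|\,\tfrac1m\omega+\tfrac{m-1}m\beta\big)$. Then
$$\chi_\rho(\mathcal N)\ge\tfrac12J_2,\qquad \chi^{(k)}_\rho(\mathcal N)\ge\frac1k\sum_{m=1}^kJ_m.$$

*Proof.* Alice can produce $\beta$ by discarding $S$ and preparing $\mathcal E(\rho_S)$. Choosing uniformly between $\omega$ and $\beta$ gives the first bound.

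For the second, she applies $\mathcal E$ to every share and sends share $X_i$ through use $i$, where $X$ is a uniform permutation. Then
$$\mathrm I(X{:}B^kR^k)=\sum_i\mathrm I(X_i{:}B^kR^k|X_{<i}).$$
Given $X_{<i}$, the variable $X_i$ is uniform on $m=k-i+1$ values. The $i$-th term is an average, over these values $j$, of the relative entropy between the output given $X_i=j$ and the mean output. On $B_iR_j$ these two states are $\omega$ and $\frac1m\omega+\frac{m-1}m\beta$. By data processing, the term is at least $J_m$. ∎

## IV. The gain from permutation

Our main results are the following two theorems.

**Theorem 4 (Pure states).** For every $k\ge1$, we have $\sup_d r_k^{\rm pure}(d)=2$. For every $d\ge2$,
$$|g_1^{\rm pure}(d)-\log\log d|\le6.$$

**Theorem 5 (Mixed states).**

1. Uniformly in $d\ge2$ and $k\ge1$, we have $r_k(d)=\Theta\big(1+\log d/\log(2k)\big)$.
2. For fixed $k$ and $d\to\infty$, we have $g_k(d)=\Theta_k(\log d)$.
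3. For every $k$ and $\varepsilon>0$, there are a state $\rho$ and a measurement channel $\mathcal N$ with $\chi_\rho^{(k)}(\mathcal N)<\varepsilon$, for which permutations alone achieve a rate above $1/\varepsilon$.

They rest on two achievability bounds for block encoding, one converse, and the examples of Section V.

**Lemma 6 (Achievability, pure states).** If $\varphi$ is pure with entanglement entropy $E$, then
$$\mathrm I_\varphi(\mathcal N)\le\chi^{(k)}_\varphi(\mathcal N)+\min\Big\{\chi(\mathcal N),\ \tfrac1k\log\big(2e(1+kE)\big)\Big\}.$$

**Lemma 7 (Achievability, mixed states).** If $\dim R\le d$, then
$$\mathrm I_\rho(\mathcal N)\le\Big(21+54\,\frac{\log(2d)}{\log(2k)}\Big)\chi^{(k)}_\rho(\mathcal N).$$

**Lemma 8 (Converse).** Let $d\ge2$ be a power of two, and let $1/p\ge1800k^4$ be an integer. There are a state $\rho$ with $\dim R=d$ and $\dim S\le(d/p)^{C_k}$, and a measurement channel $\mathcal N$ with input $S$, such that
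$$\mathrm I(B{:}R)_{\omega^{\rm id}}\ge p\log\frac{pd}{2e},\qquad \chi_\rho^{(k)}(\mathcal N)\le C\big(p\log(2k)+k^{10}p^2\log d\big).$$

*Proof of Theorem 4.* Lemma 6 gives both upper bounds, since $\chi\le\chi_\varphi^{(k)}$ and $E\le\log d$. Proposition 11 shows that the ratio approaches $2$. The lower bound on $g_1^{\rm pure}$ is trivial if $\log d\le64$. Otherwise, apply Proposition 10 with $m=\lfloor\frac14\log d\rfloor-1\ge\frac7{32}\log d$. ∎

*Proof of Theorem 5.* The upper bounds follow from Lemma 7 and (2). For the lower bounds, round $d$ down to a power of two and use Lemma 8.

1. If $d$ is bounded or $k>d^{1/20}$, it suffices that $r_k(d)\ge1$, as a noiseless bit shows. Otherwise take $1/p=\lceil1800k^{10}\log d\rceil$. Then $\chi^{(k)}_\rho=O(p\log(2k))$, while $\mathrm I_\rho\ge\frac p4\log d$.
2. Take $p$ to be a sufficiently small constant depending on $k$. The difference is at least $\frac p2\log d-O_k(1)$.
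3. Take $1/p=\lceil(\log d)^{2/3}\rceil$ and let $d\to\infty$. ∎

For fixed $k$, all dimensions in these examples are polynomial in $d$. The contrast between the two theorems therefore persists if $d$ bounds every system.

### A. Achievability for pure states

*Proof of Lemma 6.* Write $\lambda=\varphi_S=\sum_i\lambda_i|i\rangle\langle i|$. We may assume that $\lambda$ has full rank.

The first bound follows from the dephasing argument of [4], [6]. Precede an optimal ensemble for $\mathrm I_\varphi$ by random phases $Z$ in the Schmidt basis. These act on $\varphi$ as unitaries on $R$, so
$$\mathrm I_\varphi=\mathrm I(XZR{:}B)=\mathrm I(XZ{:}BR)+\mathrm I(R{:}B).$$
The mean state is classical on $R$, so the last term is at most $\chi(\mathcal N)$.

For the second bound it suffices to treat $k=1$, because $k\,\mathrm I_\varphi(\mathcal N)\le\mathrm I_{\varphi^{\otimes k}}(\mathcal N^{\otimes k})$. Let $\sigma_{BR}$ attain the first minimum in (1). Its marginal $\sigma_B$ supports every output of $\mathcal N$. Set
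$$F=\max_{\mathcal E}\mathrm D(\omega^{\mathcal E}\|\sigma_B\otimes\varphi_R),\qquad c=\max_\tau\mathrm D(\mathcal N(\tau)\|\sigma_B).$$
Then $F\ge\mathrm I_\varphi$ by (1), and $F\ge c$ because Alice may discard $S$. Let $\mathcal E$ attain $F$, put $\mathcal M=\mathcal N\circ\mathcal E$, and let $\mathcal M^c$ be its complementary channel. The function
$$h(\tau)=\mathrm H(\mathcal M^c(\tau))+\operatorname{Tr}\mathcal M(\tau)\log\sigma_B$$
is concave. For a unitary $U$ on $S$, the output $\omega^U=\mathcal M(U\varphi U^\dagger)$ satisfies
$$\mathrm D(\omega^U\|\sigma_B\otimes\varphi_R)=E-h(U\lambda U^\dagger).\tag{4}$$

We group the Schmidt vectors by the gradient of $h$. Define
$$K_i=\mathrm D\big(\mathcal M^c(|i\rangle\langle i|)\,\|\,\mathcal M^c(\lambda)\big)-\mathrm D\big(\mathcal M(|i\rangle\langle i|)\,\|\,\sigma_B\big)+c\ \ge0.$$
The two complementary outputs of $|i\rangle$ have equal entropy. Hence, for a diagonal state $\tau$,
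$$\sum_i\tau_iK_i=h(\tau)+c+\mathrm D(\mathcal M^c(\tau)\|\mathcal M^c(\lambda)).\tag{5}$$
In particular, $\sum_i\lambda_iK_i=E-F+c\le E$.

Let $U$ act by independent Haar unitaries on the subspaces $\operatorname{span}\{|i\rangle:\lfloor K_i\rfloor=j\}$. The state $\bar\lambda=\mathbb E\,U\lambda U^\dagger$ is diagonal and gives each subspace the same weight $q_j$ as $\lambda$ does. By concavity and (5),
$$\mathbb E\,h(U\lambda U^\dagger)\le h(\bar\lambda)\le h(\lambda)+1.$$
So the mean of (4) is at least $F-1$.

The mean output $\bar\omega$ is a mixture of product states with weights $q_j$. These weights form a distribution on the nonnegative integers with mean at most $E$. Comparing with the geometric distribution gives
$$\mathrm I(B{:}R)_{\bar\omega}\le\mathrm H(q)\le\log(e(1+E)).$$
Finally,
$$\begin{aligned}\chi_\varphi&\ge\mathbb E\,\mathrm D(\omega^U\|\sigma_{BR})\ge\mathbb E\,\mathrm D(\omega^U\|\bar\omega)+\mathrm D(\bar\omega_B\|\sigma_B)\\&=\mathbb E\,\mathrm D(\omega^U\|\sigma_B\otimes\varphi_R)-\mathrm I(B{:}R)_{\bar\omega}\ \ge\ \mathrm I_\varphi-\log(2e(1+E)).\end{aligned}$$
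∎

### B. Achievability for mixed states

*Proof of Lemma 7.* Fix $\mathcal E$, use the notation of Lemma 3, and abbreviate $T_u=T_u(\omega\|\beta)$. We split the integral (3) for $\mathrm I(B{:}R)_\omega$ at $u=2d$.

*The range $u\le2d$.* Let $m\ge2$, $s=1/m$ and $\gamma=u/(su+1-s)$. Then
$$\omega-\gamma\big(s\omega+(1-s)\beta\big)=\frac{1-s}{su+1-s}\,(\omega-u\beta).$$
Substituting this in (3) gives
$$J_m=\log e\int_0^\infty\Big(1+\frac u{m-1}\Big)^{-2}T_u\,\frac{du}u\ \ge\ \frac{\log e}9\int_0^mT_u\,\frac{du}u.$$
Since $T_u$ is nonincreasing on $[1,\infty)$, this range contributes at most $9\kappa J_m$, where $\kappa=\max\{1,\log(2d)/\log m\}$.

*The range $u>2d$.* Let $\omega'=\sum_z|z\rangle\langle z|\otimes\omega_z$ be $\omega$ dephased in an eigenbasis of $\rho_R$, and write $\beta=\sum_z|z\rangle\langle z|\otimes\beta_z$. Factor $\omega=XX^\dagger$ with $X=\sum_z|z\rangle\otimes X_z$. For $v\ge1$,
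$$X_zX_z^\dagger=\omega_z\le v\beta_z+(\omega_z-v\beta_z)_+.$$
By Douglas's factorization lemma [11], $X_z=Y_z+W_z$ with $Y_zY_z^\dagger\le v\beta_z$ and $W_zW_z^\dagger\le(\omega_z-v\beta_z)_+$. Assemble $Y$ and $W$ in the same way as $X$. The pinching inequality gives $YY^\dagger\le dv\beta$, and therefore $\omega\le2dv\beta+2WW^\dagger$. It follows that
$$T_{2dv}\le2T_v(\omega'\|\beta).$$
This range thus contributes at most $2\mathrm D(\omega'\|\beta)\le2\chi(\mathcal N)$.

By Lemma 3, we have $J_m\le2\chi_\rho^{(k)}$ for some $m\ge\max\{2,k/2\}$. Such an $m$ satisfies $\log m\ge\frac13\log(2k)$. Combining the two ranges with (2) gives $\mathrm I_\rho\le(3+18\kappa)\chi_\rho^{(k)}$, which proves the claim. ∎

### C. Converse for mixed states

We pass Bob's half of a maximally entangled state through a random channel, and give Alice the complex conjugate channel. Informally, each channel transmits with probability about $p$. By the effect found by Hayden and Winter [12], the untouched state survives both channels with probability at least $p$. The next lemma shows that, up to order $p^2$, Alice can create no other substantial correlation between two outputs. She can only choose which outputs to pair.

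Below, an operator on some of $2k$ qudits is understood to be tensored with $\pi$ on the others. The state $\Phi_{ij}$ is $\Phi_d$ on qudits $i$ and $j$.

**Lemma 9.** Let $d,k,p$ be as in Lemma 8. There are $L\le(d/p)^{C_k}$ and an isometry $V:\mathbb C^L\to\mathbb C^d\otimes\mathbb C^{L/(pd)}$ whose channel $\mathcal M$ into $\mathbb C^d$ has the following properties. First, $\mathcal M(\pi)\le2\pi$. Second, let $\omega$ be any output of $\mathcal M^{\otimes k}\otimes\overline{\mathcal M}^{\otimes k}$ whose marginal on each of the last $k$ qudits is at most $2\pi$. Then:

(a) $\|\sqrt\omega-\sqrt\pi\|_2^2\le Ckp$.

(b) For $i\le k$ there are operators $\theta_i\ge0$ on qudit $i$, with $\operatorname{Tr}\theta_i\le8p$, such that every test $P$ satisfies
$$\operatorname{Tr}P\omega\le Ck^2\operatorname{Tr}P\Big(\pi+p\sum_{i\le k<j}\Phi_{ij}+\sum_{i\le k}\theta_i\Big)+Ck^{10}p^2.$$

The proof is in Appendix A.

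*Proof of Lemma 8.* Let $\mathcal Q$ measure a qudit in a uniformly random one of $d+1$ mutually unbiased bases, reporting both the basis and the outcome. These bases form a 2-design [13]. So the outcome distribution $q$ of any state satisfies
$$d(d+1)\sum_bq(b)^2\le2.\tag{6}$$
We take
$$\rho=(\mathrm{id}\otimes\overline{\mathcal M})(\Phi_L),\qquad\mathcal N=\mathcal Q\circ\mathcal M.$$

*Permutations.* Put $n=L/p$. Since $|\langle\Phi_n|V\otimes\bar V|\Phi_L\rangle|^2=p$, the state $\mathcal M\otimes\overline{\mathcal M}(\Phi_L)$ has overlap at least $p$ with $\Phi_d$. Let Bob test whether $R$ is in the conjugate of the vector reported by $\mathcal Q$. This test accepts $\Phi_d$ with certainty, so it accepts $\omega^{\rm id}$ with probability at least $p$. It accepts the product of the marginals with probability at most $2/d$, because $\rho_R\le2\pi$. The binary relative entropy of $x$ with respect to $y$ is at least $x\log(x/(ey))$. This gives the first claim, which is trivial if $pd<2e$.

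*Block operations.* Let a hat denote the application of $\mathcal Q$ to the first $k$ qudits. Every block encoding produces a state $\hat\omega$, with $\omega$ as in Lemma 9. We compare it with the fixed state
$$\sigma=(1-p)\hat\pi+\frac p{k^2}\sum_{i\le k<j}\hat\Phi_{ij}.$$
By (6) and the Cauchy–Schwarz inequality, every test satisfies
$$\operatorname{Tr}P\hat\theta_i\le8p\sqrt{2\operatorname{Tr}P\hat\pi}\le\operatorname{Tr}P\hat\pi+32p^2.$$
Lemma 9(b) then gives $T_K(\hat\omega\|\sigma)=O(k^{10}p^2)$ for some $K$ with $2\le K=O(k^4)$. Moreover, $\hat\omega\le d^{2k}\hat\pi\le2d^{2k}\sigma$. The range $u>K$ of (3) therefore contributes $O(k^{11}p^2\log d)$ to $\mathrm D(\hat\omega\|\sigma)$.

For $u\le K$, the definition of $\sigma$ and data processing give
$$T_u(\hat\omega\|\sigma)\le T_u(\omega\|\pi)+p\min\{u,1\}.$$
The integral $\int_0^KT_u(\omega\|\pi)\,du/u$ is an average over the eigenvalues $x$ of $d^{2k}\omega$. An eigenvalue $x\le4$ contributes $x\ln x-x+1\le9(\sqrt x-1)^2$ at most. An eigenvalue $x>4$ contributes $x\ln K\le4(\sqrt x-1)^2\ln K$ at most. By Lemma 9(a), the range $u\le K$ thus contributes $O(kp\log(2k))$.

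Adding the two ranges, applying (1) and dividing by $k$ completes the proof. ∎

### D. Comparison with previous results

The general bound on the gain in [6] is the discord of formation. Lemma 6 replaces it, for pure states, by its logarithm plus a constant. Theorem 5 shows that no such improvement holds for mixed states, since the discord of formation is at most $\log d$.

The closest work is [7]. Its unbounded gain is for mixed states and pinching channels. Such channels satisfy $\mathrm I_\rho\le2\chi$, so they cannot give an unbounded ratio. Section 5.5 of [7] also studies the gain for pure states. Our account rests on that paper's summary of results, and overlap between that section and Lemma 6 is possible. We claim no novelty for the elementary bound $\mathrm I_\varphi\le\chi_\varphi+\chi$.

Unbounded superadditivity is known for the unassisted Holevo information [14]. Our channel is entanglement breaking, so its unassisted Holevo information is additive [15]. The separation in Theorem 5 comes from the shared state.

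Fukuda and Nechita [16] described outputs of tensor powers of conjugate random channels in terms of partial matchings, for a class of input sequences. Lemma 9 covers inputs that depend on the channel, as a capacity converse requires. Its proof follows the idea behind strong convergence [17], which compares Gaussian matrices with creation and annihilation operators.

## V. Examples

Both examples use the state
$$|\varphi\rangle=m^{-1/2}\bigoplus_{j=1}^m|\Phi_{d_j}\rangle\quad\text{on}\quad\Big(\bigoplus_jS_j\Big)\otimes\Big(\bigoplus_jR_j\Big).$$
We write $\Pi_j$ for the projector onto $R_j$.

### A. Pinching channels

Let $d_j=16^j$. Let $\mathcal P$ be the pinching channel that has $c_l=64^{m-l}$ blocks of dimension $d_l$, for each $l=1,\dots,m$. The multiplicities make it costly to send $S_j$ through a block of any other size.

**Proposition 10.** The Schmidt rank of $\varphi$ is less than $16^{m+1}$, and
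$$\mathrm I_\varphi(\mathcal P)-\chi_\varphi(\mathcal P)\ge\log(m/9).$$

The proof is in Appendix B.

### B. Channels that hide a block label

Fix $k$. Let $q=2m^{2k}$, $d_j=q^{(2k+1)^j}$ and $n=d_m$. Take $A=\bigoplus_jA_j$ and $B=\bigoplus_jB_j$, with $\dim A_j=d_j$ and $\dim B_j=n/d_j$. We define a channel $\mathcal W$ by its isometry. On $A_j$, append a maximally entangled state of $B_jB_j'$. Then identify $A_jB_j'$ unitarily with a common environment $\mathbb C^n$.

On input $\varphi$, the environment learns nothing about $j$. If Alice changes the label, however, the spectrum of the environment reveals the change. This is an instance of entanglement spread [18].

**Proposition 11.** We have
$$\mathrm I_\varphi(\mathcal W)\ge2\log m,\qquad\chi_\varphi^{(k)}(\mathcal W)\le\log m+\tfrac1k\log\big(2e\,(2k)!\big).$$

The proof is in Appendix C.

## VI. Conclusion

We have compared global permutations with arbitrary operations on blocks of $k$ shared pairs. For pure states, permutations gain at most a factor of two and $\log\log d+O(1)$ bits. For mixed states and fixed $k$, they can gain a factor of order $\log d$, and they can gain order $\log d$ bits.

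We attain these two extremes with different values of $p$. It remains open whether a single pair can have $\chi_\rho=O(1)$ and $\mathrm I_\rho=\Omega(\log d)$. Under the first constraint, Lemma 8 gives $\mathrm I_\rho=\Omega(\sqrt{\log d})$. When $k$ grows with $d$, the order of $g_k(d)$ is also open, as is the question whether Alice's share can have dimension polynomial in $d$.

## Appendix A: Proof of Lemma 9

Let $L$ be a multiple of $d$, let $n=L/p$, and identify $\mathbb C^n=\mathbb C^d\otimes\mathbb C^{n/d}$. Let $G=(g_{\alpha x})/\sqrt n$ be an $n\times L$ matrix, where the $g_{\alpha x}$ are independent standard complex Gaussians. Set
$$V=G(G^\dagger G)^{-1/2},\qquad\mathbf G=G^{\otimes k}\otimes\bar G^{\otimes k}.$$
We call the $2k$ tensor factors *legs*. The *marginal* of a vector is its reduced operator on the $2k$ qudits.

For the projector $Q=VV^\dagger$, unitary invariance gives $\mathbb E\,Q\otimes Q=\mu\mathbb 1+\mu'\,\mathrm{SWAP}$, with $0\le\mu\le L^2/n^2$ and $0\le\mu'\le L/n^2$. Hence $\mathbb E\|\mathcal M(\pi)-\pi\|_2^2\le d/(nL)$. So $\mathcal M(\pi)\le2\pi$ except with probability $d^3/(nL)$.

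**Step 1: Fock representation.** Let $\mathcal F_t$ be the space of polynomials of degree at most $t$ in $g,\bar g$, with the Gaussian inner product. The operators $b_{\alpha x}=\partial/\partial g_{\alpha x}$ and $c_{\alpha x}=\partial/\partial\bar g_{\alpha x}$ are independent bosonic annihilation operators, and $\mathcal F_t$ is the subspace with at most $t$ particles. Multiplication by $g$ is $b^\dagger+c$, and multiplication by $\bar g$ is $c^\dagger+b$. On leg $l\le k$, the matrix $G$ therefore acts as $s_l+a_l$, where
$$s_l=\frac1{\sqrt n}\sum_{\alpha,x}|\alpha\rangle\langle x|\otimes b^\dagger_{\alpha x},\qquad a_l=\frac1{\sqrt n}\sum_{\alpha,x}|\alpha\rangle\langle x|\otimes c_{\alpha x}.$$
On the legs $l>k$, exchange $b$ and $c$.

We take $t\ge4k$ and restrict all operators to degree at most $2t$. The symbol $\approx$ denotes an error of norm $O_k(td/n)$. Step 3 chooses $t$ and $L$ so that all such errors are at most $p^2$.

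For an operator matrix $Y=(Y_{\mu\nu})$, the sum $\sum Y_{\mu\nu}\otimes b_\mu^\dagger b_\nu$ applies $Y$ once to each particle. Its norm is therefore at most $2t\|Y\|$. Let $X$ be a contraction on output qudits that include qudit $l$, and let $\tau_l$ be the normalized partial trace over that qudit. Moving creation operators to the left gives
$$s_l^\dagger Xs_l\approx\tau_l(X),\qquad a_la_l^\dagger\approx p.\tag{A.1}$$
Indeed, each remainder is $1/n$ times a sum of the above form. In the first, $Y$ is a swap tensored with the partial transpose of $X$, so $\|Y\|\le d$. In the second, $Y$ is a swap.

Thus $s_l$ is nearly an isometry, and $\|a_l\|^2\le2p$. Write $s_W=\prod_{l\in W}s_l$. Iterating (A.1), the marginal of $s_W\phi$ is, up to $\approx$ in trace norm, $\pi_W$ tensored with the marginal of $\phi$ on the other qudits.

**Step 2: Expansion in $p$.** For distinct legs $i,j$, the commutator $[a_i,s_j]$ vanishes if they lie in the same half. Otherwise it equals $\sqrt p\,|\Phi_n\rangle\langle\Phi_L|_{ij}$. Wick's theorem gives
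$$\mathbf G=\sum_{M,T}s_W\,a_T\prod_{(i,j)\in M}\sqrt p\,|\Phi_n\rangle\langle\Phi_L|_{ij}.\tag{A.2}$$
Here $M$ is a partial matching between the two halves, $T$ is a set of unmatched legs, and $W$ contains the remaining legs.

There are at most $(3k^2)^r$ terms of order $r=|M|+|T|$, and each has norm at most $2(2p)^{r/2}$. Since $3k^2\sqrt{2p}\le1/10$, the terms of positive order have total norm at most $2/9$. Hence, for $\psi$ of degree at most $t$,
$$\tfrac12\|\psi\|\le\|\mathbf G\psi\|\le2\|\psi\|.\tag{A.3}$$

Let $\mathscr S$ be the set of marginals of unit vectors $\Psi=\mathbf G\psi$, where $\psi\in(\mathbb C^L)^{\otimes2k}\otimes\mathcal F_t\otimes\mathcal K$ and $\mathcal K$ is any ancilla. This set is compact and convex.

**Step 3: Transfer to the random channel.** Put $\delta=p^2$. For a test $P$ on the qudits, let $f(P)=\max_{\omega'\in\mathscr S}\operatorname{Tr}P\omega'$ and
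$$Z=\mathbb 1+\tfrac18\,\mathbf G^\dagger\big(P-f(P)-\delta\big)\mathbf G.$$
This is a Hermitian matrix whose entries are polynomials of degree $4k$. By (A.3), its compression to degree at most $t$ has spectrum in $[0,1-\delta/32]$.

Take $t=4kq$ for an integer $q$. Starting from a constant vector $v$, the iterates $Zv,\dots,Z^qv$ all have degree at most $t$. Summing over a basis of constant vectors,
$$\mathbb E\operatorname{Tr}Z^{2q}=\sum_v\|Z^qv\|^2\le L^{2k}e^{-q\delta/16}.$$
So $Z<\mathbb 1$ except with this probability. Now $\mathbf G$ has the same range as $V^{\otimes k}\otimes\bar V^{\otimes k}$. Hence $Z<\mathbb 1$ implies $\operatorname{Tr}P\omega\le f(P)+\delta$ for every output $\omega$.

The tests have a $\delta$-net in operator norm of size at most $(3/\delta)^{d^{4k}}$. Some $q=O_k(d^{4k}p^{-3}\log L)$ makes the total failure probability over this net at most $1/4$. We can then choose $L\le(d/p)^{C_k}$ so that every error denoted by $\approx$ is at most $p^2$, and $d^3/(nL)\le1/4$.

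Fix a realization of $G$ for which no failure occurs. Then $\operatorname{Tr}P\omega\le f(P)+3\delta$ for all tests and all outputs. By the minimax theorem, every output $\omega$ is within $6p^2$ in trace norm of a member of $\mathscr S$. Let $\Psi=\mathbf G\psi$ be a unit vector with that marginal. By (A.3), $\|\psi\|\le2$.

**Step 4: Proof of (a).** The operators $s_l$ commute with each other. For $l\ne l'$, the operator $s_l^\dagger s_{l'}-s_{l'}s_l^\dagger$ is either zero or $1/n$ times a swap. So, up to $\approx$, the operators $\Lambda_l=s_ls_l^\dagger$ are commuting projectors, and their product is $\mathbf s\mathbf s^\dagger$, where $\mathbf s=s_1\cdots s_{2k}$.

For each $l$ we can write $\Psi=(s_l+a_l)\phi$, and (A.1) gives $\|\phi\|\le2$. Since $(\mathbb 1-\Lambda_l)s_l\approx0$, we have $\|(\mathbb 1-\Lambda_l)\Psi\|^2\le8p+p^2$. The union bound for commuting projectors gives
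$$\|\Psi-\mathbf s\mathbf s^\dagger\Psi\|^2=O(kp).$$
By Step 1, the marginal of $\mathbf s\mathbf s^\dagger\Psi$ is proportional to $\pi$, up to $\approx$.

The Bures distance is a metric. It is at most the distance between purifications, and at most the square root of the trace norm distance. Hence $\omega$ is at Bures distance $O(\sqrt{kp})$ from $\pi$. As the two states commute, this is (a).

**Step 5: Proof of (b).** Sort (A.2) by order:
$$\Psi=\Psi_0+\sum_{i\le k<j}\Psi_{ij}+\sum_{l=1}^{2k}\Psi_l+\Psi_*,\qquad\|\Psi_*\|=O(k^4p).\tag{A.4}$$
By Step 1, up to trace norm $p^2$:

- the marginal of $\Psi_0$ is at most $4\pi$;
- the marginal of $\Psi_{ij}$ is at most $4p\,\Phi_{ij}$;
- the marginal of $\Psi_l$ is an operator $\theta_l\ge0$ on qudit $l$, with $\operatorname{Tr}\theta_l\le8p$.

It remains to remove $\theta_j$ for $j>k$. Let $Q_j$ be the projector onto its eigenvalues above $64/d$. Put $y=(\operatorname{Tr}Q_j\theta_j)^{1/2}$ and $z=(\operatorname{Tr}Q_j/d)^{1/2}\le y/8$.

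Solve (A.4) for $\Psi_j$ and apply $Q_j$. The assumption on $\omega$ gives $\|Q_j\Psi\|\le\sqrt2\,z+O(p)$. Up to $\approx$, the vector $\Psi_0$ and the other first-order terms have marginals proportional to $\pi$ on qudit $j$. Therefore
$$y\le\big(\sqrt2+2+3k^2\sqrt{8p}\big)z+O(k^4p)\le\frac y2+O(k^4p).$$
Hence $y=O(k^4p)$, and every test satisfies $\operatorname{Tr}P\theta_j\le64\operatorname{Tr}P\pi+O(k^8p^2)$.

Applying $\sqrt P$ to (A.4) now yields
$$\sqrt{\operatorname{Tr}P\omega}\le(2+8k)\sqrt{\operatorname{Tr}P\pi}+\sum_{i\le k<j}\sqrt{4p\operatorname{Tr}P\Phi_{ij}}+\sum_{i\le k}\sqrt{\operatorname{Tr}P\theta_i}+O(k^5p).$$
Squaring and using the Cauchy–Schwarz inequality gives (b). ∎

## Appendix B: Proof of Proposition 10

For each $j$, let Alice choose uniformly one of the $c_j$ blocks of dimension $d_j$ and embed $S_j$ in it. Every resulting output has entropy $\log m$. Evaluating $\mathrm H(B)+\mathrm H(R)-\mathrm H(BR|X)$ gives
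$$\mathrm I_\varphi(\mathcal P)\ge\log m+\frac1m\sum_j\log(c_jd_j^2).\tag{B.1}$$

Now let $\omega=\bigoplus_b\omega_b$ be the output of any encoding, and let block $b$ have dimension $d_l$. The operator $\Pi_j\omega_b\Pi_j$ has trace at most $1/m$, and its marginal on $R$ is at most $\Pi_j/(md_j)$. Every positive operator on $B_bR$ is at most $d_l\mathbb 1$ tensored with its marginal on $R$. Hence
$$\|\Pi_j\omega_b\Pi_j\|\le\min\{1,d_l/d_j\}/m.$$

The weights $w_j=2^{-|j-l|}/3$ sum to at most one. By the Cauchy–Schwarz inequality, $\omega_b\le\sum_jw_j^{-1}\Pi_j\omega_b\Pi_j$. Thus
$$\omega\le\frac1m\bigoplus_j\Omega_j,\qquad\Omega_j=\bigoplus_b3\cdot2^{|j-l|}\min\{1,d_l/d_j\}\,\mathbb 1_b\otimes\Pi_j,$$
where $l$ depends on $b$. The trace of $\Omega_j$ is
$$Z_j=3\sum_l2^{|j-l|}c_ld_l\min\{d_j,d_l\}=3c_jd_j^2\sum_l2^{-|j-l|}\le9c_jd_j^2.$$

The state $\sigma=\frac1m\bigoplus_j\Omega_j/Z_j$ does not depend on the encoding. Operator monotonicity of the logarithm gives $\mathrm D(\omega\|\sigma)\le\frac1m\sum_j\log Z_j$. Comparing with (B.1) and using (1) proves the claim. ∎

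## Appendix C: Proof of Proposition 11

With the identity encoding, the environment is maximally mixed, so $\mathrm H(BR)=\log n$. Also $\mathrm H(B)+\mathrm H(R)=2\log m+\log n$. This proves the first bound.

For the second, fix a block encoding with output $\omega$, and purify $\omega$ by a system $F$. For $\mathbf j,\mathbf l\in[m]^k$, write $d_{\mathbf j}=\prod_id_{j_i}$ and
$$\nu_{\mathbf{jl}}=\dim(B_{\mathbf l}R_{\mathbf j})=n^kd_{\mathbf j}/d_{\mathbf l}.$$
The diagonal block of $\omega$ on $B_{\mathbf l}R_{\mathbf j}$ has the form $\pi\otimes\xi$ with $\xi\le\Pi_{\mathbf j}/(m^kd_{\mathbf j})$. Its norm is thus at most $1/(m^k\nu_{\mathbf{jl}})$. The corresponding component of the purification has a marginal $\theta_{\mathbf{jl}}$ on $F$ with the same nonzero spectrum, and $\omega_F=\sum\theta_{\mathbf{jl}}$.

Let $N_\nu\le m^{2k}$ count the pairs with $\nu_{\mathbf{jl}}=\nu$, and let $\theta_\nu$ be the sum of their operators. Then
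$$\|\theta_\nu\|\le a_\nu:=N_\nu/(m^k\nu).$$
Distinct values of $\nu$ differ by a factor of at least $q=2m^{2k}$. So $a_\nu$ at least halves at each increase of $\nu$, and $\Theta_\nu=\sum_{\nu'\ge\nu}\theta_{\nu'}$ has norm at most $2a_\nu$.

By concavity of $\mathrm H(X)=-\operatorname{Tr}X\log X$ on positive operators,
$$\mathrm H(\Theta_\nu)-\mathrm H(\Theta_\nu-\theta_\nu)\ge-\operatorname{Tr}\theta_\nu\log(e\Theta_\nu)\ge-\log(2ea_\nu)\operatorname{Tr}\theta_\nu.$$
Summing over $\nu$ gives
$$\mathrm H(\omega)=\mathrm H(\omega_F)\ge-\sum_\nu\log(2ea_\nu)\operatorname{Tr}\theta_\nu.$$

Let $\Omega=\bigoplus_{\mathbf j,\mathbf l}a_{\nu_{\mathbf{jl}}}\mathbb 1_{B_{\mathbf l}R_{\mathbf j}}$. The last inequality says that
$$\mathrm D(\omega\|\Omega/\operatorname{Tr}\Omega)\le\log(2e\operatorname{Tr}\Omega).$$
Moreover, $m^k\operatorname{Tr}\Omega$ is the number of quadruples with $d_{\mathbf j}d_{\mathbf l'}=d_{\mathbf j'}d_{\mathbf l}$. Expansions in base $2k+1$ are unique, so this equation forces $(\mathbf j',\mathbf l)$ to be a rearrangement of $(\mathbf j,\mathbf l')$. Hence $\operatorname{Tr}\Omega\le m^k(2k)!$. Since $\Omega$ does not depend on the encoding, (1) gives the second bound. ∎
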